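# The Quantum Memory Needed to Decode Good Codes for Classical Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver obtains the outputs of a quantum channel one at a time. It has unlimited classical memory and computing power, but can keep only $m$ qubits between arrivals. We ask how large $m$ must be to communicate, without feedback, within $\delta$ of the Holevo capacity. For almost every finite classical-quantum channel, and for every finite pure-state channel with positive dispersion, we prove that order $\delta^{-2}$ qubits are necessary. Order $\delta^{-2}\log(1/\delta)$ qubits suffice. For finitely many pairwise nonorthogonal pure states with zero dispersion, the exponent is 1 instead of 2. The lower bounds allow arbitrarily long codes and any fixed error probability below one. They also hold for product codewords over finite-dimensional quantum channels whose optimal signals are finite in number and satisfy corresponding conditions. The proof limits how closely the output of a code can approach the optimal output state if its information is to survive in a small quantum memory.

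## I. Introduction

Han and Verdú [1] showed that the output of a capacity-achieving code approaches the optimal output distribution in normalized relative entropy. Shamai and Verdú [2] studied the empirical statistics of such codes, and Polyanskiy and Verdú [3] treated nonvanishing error probability. Aytekin, Nomeir, Hu and Ulukus [4] carried this theory over to classical communication on quantum channels. Das [5] has since identified a single optimal output state even for channels with nonadditive Holevo information.

For a classical channel this convergence is harmless to the receiver, who records the outputs and decodes later. For a quantum channel it creates a difficulty. While the output resembles the optimal state, the receiver knows little about which signals were sent. If the signals do not commute, measuring them at that stage destroys information, so they have to be stored. We determine how much storage this requires.

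The best understood restricted receivers measure disjoint blocks of $n$ outputs. Holevo [6] introduced the resulting capacities. Chung, Guha and Zheng [7] bounded them from below for pure-state channels in terms of the dispersion. Shor [8] showed that adaptivity gives no gain when each output is measured once on its own. He also showed that it can help when the receiver stores the outputs and revisits them. Rosati, Mari and Giovannetti [9] proved limits for a class of adaptive optical receivers. Receivers with small quantum memories have recently been studied for codeword sensing [10] and error-correction readout [11].

These results leave open the rate of a general $m$-qubit receiver. Such a receiver can compress its outputs, measure them weakly, and carry coherence for an unlimited time. Second-order coding theorems [12] do not settle the question either. They bound the code length, which is unrestricted here, and they apply equally to classical channels, which need no quantum memory. We know of no earlier quantitative converse in this model.

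Let $C_m$ be the capacity with product codewords and an $m$-qubit receiver, and let $\chi$ be the Holevo information. We prove, for large $m$, that

$$
\frac{c}{\sqrt m}\;\le\;\chi-C_m\;\le\;K\sqrt{\frac{\log m}{m}} \tag{1}
$$

in two cases:

- The optimal signals are finitely many pure states with positive dispersion.
- The optimal signals are of full rank, linearly independent and noncommuting.

Definition 1 gives the exact conditions. For finitely many pairwise nonorthogonal pure optimal signals with zero dispersion, the gap lies between $c/m$ and $K(\log m)/m$. The upper bounds on the gap follow from concatenation, as in [7]. Our contribution is the lower bounds, which we prove with exponentially vanishing success probability. They show that storing a block and measuring it is optimal up to a logarithmic factor in memory.

The main step is Theorem 2. In the two cases above, a window of $n$ outputs loses at least $c\sqrt n$ nats against $n\chi$, even if a number of qubits *proportional to $n$* is carried out of it. A converse for block measurements that simply charged for the carried qubits would need $n\gtrsim m^2$, and would give only $c/m$ in (1).

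The proof uses several known ideas:

- Independent noncommuting signals need a linear quantum memory [13], [14]. We need a version for the dependent symbols of a code.
- We condition on random coordinates as in [15].
- We use a chain rule for measured outputs from [16], [17].
- We differentiate an entropy with respect to the channel, as in the theory of EXIT functions [18].
- We bound the success probability by the method of Ogawa and Nagaoka [19].

## II. Problem Formulation

All Hilbert spaces are finite dimensional and logarithms are natural. Let $\mathcal N:\mathcal D(\mathcal H_A)\to\mathcal D(\mathcal H_B)$ be a channel with image $\mathcal S$ and Holevo information $\chi>0$. All optimal ensembles have the same average output $\sigma$, and

$$
D(\rho\|\sigma)\le\chi\qquad(\rho\in\mathcal S), \tag{2}
$$

with equality for every state used by an optimal ensemble [20], [4]. We replace $\mathcal H_B$ by the support of $\sigma$ and write $d\ge2$ for its dimension. A state of $\mathcal S$ is *peripheral* if it attains equality in (2). The letters $c$ and $K$ denote positive constants that depend only on $\mathcal N$, and $K$ may change from line to line.

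**Definition 1 (Channel types).** Suppose $\mathcal N$ has finitely many peripheral states $\rho_1,\dots,\rho_k$.

- It has *type P* if they are pure and $\sigma\ne I/d$.
- It has *type F* if they are of full rank and linearly independent, and those with $P^*(a)>0$ do not all commute. Here $P^*$ is the unique distribution with $\sum_aP^*(a)\rho_a=\sigma$.
- It has *type Z* if they are pure, no two are orthogonal, and $\sigma=I/d$.

Put $r_n=\sqrt n$ for types P and F, and $r_n=1$ for type Z.

**Definition 2 (Receivers).** An *$m$-qubit receiver* holds a register $Q$ of dimension $2^m$. When the output $B_t$ arrives, it applies an instrument from $QB_t$ to $Q$ and records the outcome. The instrument has finitely many outcomes and may depend arbitrarily on $t$ and on the earlier outcomes. At the end the receiver measures $Q$ and guesses the message from its whole record.

As in [4], a *block code* is a code whose codewords are product states. Messages are equiprobable and there is no feedback. We write $C_m$ for the supremum of the rates that block codes achieve with $m$-qubit receivers and vanishing average error.

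**Remark 1.** A finite classical-quantum (cq) channel $x\mapsto\rho_x$ has $\mathcal S=\operatorname{conv}\{\rho_x\}$. By strict convexity of $D(\cdot\|\sigma)$, its peripheral states are among the $\rho_x$. An entangled input to a cq channel acts as a randomized encoder, and randomization cannot raise the best average success probability. Our converse therefore covers all codes for these channels.

A pure-state cq channel has dispersion $\operatorname{Tr}\sigma(\log\sigma)^2-\chi^2$, which is positive exactly for type P. Every finite constellation of at least two coherent states has type P, because such states are linearly independent and nonorthogonal. The qubit trine has type Z.

**Remark 2.** For any alphabet size and dimension of at least two, Lebesgue almost every cq channel has type F. Indeed, almost surely its states are of full rank and pairwise noncommuting, and any $d^2$ or fewer are linearly independent. Peripheral states satisfy $H(\rho)=\operatorname{Tr}\rho G$ with $G=-\log\sigma-\chi I$. Any $d^2$ linearly independent solutions determine $G$. By strict concavity of $H$, the solution set for a fixed $G$ is null. So almost surely there are at most $d^2$ peripheral states. Finally, $P^*$ uses at least two of them, because $\chi>0$.

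## III. Preliminaries

Write $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. We use the Pinsker, Fano and Fuchs–van de Graaf inequalities, together with the following results.

1. *Universal recovery* [21]. For a state $\omega$ and a channel $\mathcal M$ there is a channel $\mathcal R$ such that every state $\rho$ supported in $\operatorname{supp}\omega$ satisfies
$$
D(\rho\|\omega)-D(\mathcal M\rho\|\mathcal M\omega)\ge-2\log F(\rho,\mathcal R\mathcal M\rho)\ge\tfrac14\|\rho-\mathcal R\mathcal M\rho\|_1^2. \tag{3}
$$

2. *No broadcasting* [22]. States that can be broadcast by one channel commute. In particular, the fixed states of a measure-and-prepare channel commute.

3. *State discrimination* [23]. An ensemble $\{P(a),\theta_a\}$ can be discriminated with error probability at most $\sum_{a\ne b}\sqrt{P(a)P(b)}\,F(\theta_a,\theta_b)$.

4. *Random coding* [24]. Let $\{P(a),\rho_a\}$ be an ensemble in $\mathcal S$ with mean $\sigma$, and let $0<s\le\frac12$. There is a block code of length $n$ with $M$ messages and average error at most
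$$
M^s\Big(\sum_aP(a)\operatorname{Tr}\rho_a^{1-s}\sigma^s\Big)^n. \tag{4}
$$

We also use the random variable of Nussbaum and Szkoła [25]. Take spectral decompositions $\rho=\sum_j\lambda_j|u_j\rangle\langle u_j|$ and $\xi=\sum_l\mu_l|v_l\rangle\langle v_l|$, where $\xi\ge0$ and $\rho$ is a state supported in $\operatorname{supp}\xi$. Let $\Lambda=\log(\lambda_j/\mu_l)$ with probability $\lambda_j|\langle u_j|v_l\rangle|^2$. Then, for $s\ge0$,

$$
\mathbb E\Lambda=D(\rho\|\xi),\qquad \mathbb Ee^{s\Lambda}=\operatorname{Tr}\rho^{1+s}\xi^{-s},\qquad \mathbb Ee^{-\Lambda}\le\operatorname{Tr}\xi. \tag{5}
$$

Logarithms and negative powers of operators are taken on their supports.

**Lemma 1.** Let $\rho_{UW}=\sum_{a=1}^k|a\rangle\langle a|\otimes\tau_a$ be a state, and let $\omega=\sum_a\tau_a$. Then
$$
\sum_a\|[\tau_a,\log\omega]\|_1\le K\,H(U|W)^{1/8},
$$
where $K$ depends only on $k$.

*Proof.* Put $h=H(U|W)\le\log k$, and define $\Lambda$ from $\rho=\rho_{UW}$ and $\xi=I\otimes\omega$. By (5), $\mathbb E\Lambda=-h$ and $\mathbb Ee^{-\Lambda}\le k$. Since $\tau_a\le\omega$, we have $\tau_a^{1/2}\omega^{-1}\tau_a^{1/2}\le I$, and hence $\mathbb Ee^\Lambda\le1$.

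It follows that $\frac12\mathbb E\Lambda_+^2\le\mathbb E(e^\Lambda-1-\Lambda)\le h$. Thus $\mathbb E|\Lambda|=h+2\mathbb E\Lambda_+\le K\sqrt h$. Also $\mathbb E|\Lambda|^3\le6(k+1)$, so Cauchy–Schwarz gives $\mathbb E\Lambda^2\le Kh^{1/4}$. The sum in the lemma equals
$$
\|[\rho,\log\xi-\log\rho]\|_1\le2\|(\log\rho-\log\xi)\rho^{1/2}\|_2=2\sqrt{\mathbb E\Lambda^2}.\qquad\blacksquare
$$

For a distribution $p$ and positive operators $\varphi_x$, define
$$
\Omega_s(p,\varphi)=\operatorname{Tr}\Big(\sum_xp(x)\varphi_x^{1+s}\Big)^{1/(1+s)}.
$$

**Lemma 2.** Let $\{p(x),\varphi_x\}$ be an ensemble on $W$, obtained by applying a channel to an ensemble in dimension $b$. For $0<s\le\frac12$,
$$
I(X;W)\le\frac{1+s}{s}\log\Omega_s(p,\varphi)\le I(X;W)+4(b+1)s.
$$

*Proof.* By the quantum Sibson identity [26], the middle term is
$$
\min_\theta\frac1s\log\operatorname{Tr}\rho_{XW}^{1+s}(\rho_X\otimes\theta)^{-s},
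$$
where $\theta$ ranges over states whose support contains that of $\rho_W$. Jensen's inequality in (5) gives the lower bound.

For the upper bound take $\theta=\rho_W$ and the corresponding $\Lambda$. The quantity $\operatorname{Tr}\rho^2\xi^{-1}$ does not increase under channels [27]. If the original ensemble has states $\nu_x$ and mean $\nu$, then
$$
\mathbb Ee^\Lambda\le\sum_xp(x)\operatorname{Tr}\nu_x^2\nu^{-1}\le\operatorname{Tr}\nu\nu^{-1}\le b.
$$
Also $\mathbb Ee^{-\Lambda}\le1$. Now take expectations in $e^{s\Lambda}\le1+s\Lambda+4s^2e^{|\Lambda|}$. $\blacksquare$

The next lemma concerns one signal accompanied by side information. Its constants do not depend on the dimension of that side information.

**Lemma 3.** Let $P$ be a distribution on $\{1,\dots,k\}$, and let $\Phi$ be a measure-and-prepare channel with output $B$.

(i) Suppose the $\rho_a$ are pure. For any input states $\omega_a$, the index $a$ can be guessed from $\omega_a$ with error probability at most $K\sum_aP(a)\|\Phi(\omega_a)-\rho_a\|_1$.

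(ii) For types F and Z there is $\varepsilon_1>0$, depending only on $\mathcal N$, with the following property. If $\Phi$ has input $BW$ and the $\theta_a$ are any states on $W$, then
$$
\Big\|\sum_aP(a)(\rho_a-\sigma)\otimes\theta_a\Big\|_1+\sum_aP(a)\|\Phi(\rho_a\otimes\theta_a)-\rho_a\|_1\ge\varepsilon_1. \tag{6}
$$

*Proof.* (i) Perform the measurement of $\Phi$, and let $\tau$ be the state it would prepare. Guess an index $b$ that maximizes $\operatorname{Tr}\tau\rho_b$. If $b\ne a$, then
$$
\operatorname{Tr}\tau\rho_a\le\tfrac12\|\rho_a+\rho_b\|_\infty\le1-c.
$$
The mean of $1-\operatorname{Tr}\tau\rho_a$ is at most $\sum_aP(a)\|\Phi(\omega_a)-\rho_a\|_1$. Markov's inequality gives the claim.

(ii) Call the left side of (6) $\varepsilon$.

For type F, choose operators $O_a$ with $\operatorname{Tr}O_a\rho_b=\delta_{ab}$, so that $\operatorname{Tr}O_a\sigma=P^*(a)$. Put $\theta=\sum_aP(a)\theta_a$. Applying $\operatorname{Tr}_B[(O_a\otimes I)\,\cdot\,]$ inside the first norm gives
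$$
\|P(a)\theta_a-P^*(a)\theta\|_1\le K\varepsilon,
$$
and in particular $|P(a)-P^*(a)|\le K\varepsilon$. The measure-and-prepare channel $\Phi'=\Phi(\,\cdot\otimes\theta)$ on $B$ therefore satisfies
$$
\sum_aP^*(a)\|\Phi'(\rho_a)-\rho_a\|_1\le K\varepsilon.
$$
Such channels form a compact set, and the left side never vanishes on it, by no broadcasting. So $\varepsilon$ is bounded below.

For type Z, part (i) gives a guess from $BW$ with error probability $p_e\le K\varepsilon$. For $a\ne b$, apply monotonicity of fidelity to the test of whether the guess equals $a$. This gives
$$
\sqrt{P(a)P(b)}\,F(\rho_a,\rho_b)F(\theta_a,\theta_b)\le2\sqrt{p_e}.
$$
All $F(\rho_a,\rho_b)$ are positive. By the discrimination bound, some POVM $\{\Pi_a\}$ on $W$ alone has error at most $K\sqrt\varepsilon$. Choose $a$ with $P(a)\ge1/k$, and apply $\operatorname{Tr}_W[(I\otimes\Pi_a)\,\cdot\,]$ inside the first norm in (6). We obtain $P(a)\|\rho_a-\sigma\|_1\le\varepsilon+K\sqrt\varepsilon$. The left side is at least $1/k$. $\blacksquare$

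## IV. Results

Throughout this section, $\mathcal N$ has type P, F or Z.

### A. Output Divergence and Information Loss in a Window

A *window ensemble* consists of a finite random variable $X$ and systems $EB_1\cdots B_n$ whose state given $X=x$ is
$$
\varphi_x\otimes\rho_{x,1}\otimes\cdots\otimes\rho_{x,n},\qquad\rho_{x,i}\in\mathcal S.
$$
The system $E$ is arbitrary and represents what the receiver already holds. Let $\omega$ be the average state, and put
$$
\Delta_1=\sum_i\mathbb E\big[\chi-D(\rho_{X,i}\|\sigma)\big],\qquad
\Delta_2=D(\omega\|\omega_E\otimes\sigma^{\otimes n}).
$$
Both are nonnegative. Expanding the entropies gives

$$
I(X;EB^n)-I(X;E)=n\chi-\Delta_1-\Delta_2. \tag{7}
$$

For trivial $E$ and an additive channel, $\Delta_2$ is the output divergence that [4] bounds from above.

Let $U_i$ be the index of a peripheral state nearest to $\rho_{X,i}$ in trace norm, with a fixed rule for ties. Let $P_i$ be its distribution, and let $\omega_{i,a}$ be the state of $EB^n$ given $U_i=a$. For measure-and-prepare channels $\Phi_i$ from $EB^n$ to $B$, put
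$$
g_i=\mathbb E\|\rho_{X,i}-\rho_{U_i}\|_1,\qquad
e_i=\sum_aP_i(a)\|\Phi_i(\omega_{i,a})-\rho_a\|_1.
$$
A bar denotes the average over $i$.

The first theorem says that if most signals can be rebuilt from classical data, the output stays away from the optimal state. Its proof is in the Appendix.

**Theorem 1.** There are $\varepsilon_0,c_0>0$, depending only on $\mathcal N$, such that the following holds for all $n\ge1$. If a window ensemble has $\Delta_1\le\sqrt n$, and $\bar g+\bar e\le\varepsilon_0$ for some choice of the $\Phi_i$, then $\Delta_2\ge c_0r_n$.

We next show that a small quantum memory either loses information or supplies such channels $\Phi_i$.

**Theorem 2.** There is $c>0$, depending only on $\mathcal N$, such that the following holds for all $n\ge1$. Take any window ensemble and any channel $\mathcal M:EB^n\to YQ$, where $Y$ is classical and $\log\dim Q\le cn$. Then

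$$
I(X;YQ)\le I(X;E)+n\chi-c\,r_n. \tag{8}
$$

*Proof.* Put $\Delta_3=I(X;EB^n)-I(X;YQ)\ge0$. By (7), failure of (8) means that

$$
\Delta_1+\Delta_2+\Delta_3<c\,r_n. \tag{9}
$$

We show that this is impossible for a small enough $c\le1$. Fix $\eta=(\varepsilon_0/8)^2$.

*Step 1: revealing a few letters.* For $T\subseteq\{1,\dots,n\}$, put
$$
\delta_i(T)=I(U_i;EB^n|U_T)-I(U_i;YQ|U_T)\ge0.
$$
Let $\ell=\lfloor\Delta_3/\eta\rfloor+1$. Draw $i_1,\dots,i_\ell$ independently and uniformly, and put $T_t=\{i_1,\dots,i_t\}$. The chain rule gives
$$
\sum_{t=0}^{\ell-1}\delta_{i_{t+1}}(T_t)=I(U_{T_\ell};EB^n)-I(U_{T_\ell};YQ)\le\Delta_3.
$$
The inequality holds because $U_{T_\ell}$ is a function of $X$ and $I(X;EB^n|U_{T_\ell})\ge I(X;YQ|U_{T_\ell})$. Averaging over the indices, we find a set $T$ with $|T|\le\Delta_3/\eta$ for which $\delta_i=\delta_i(T)$ satisfies $\bar\delta\le\eta$.

Append the classical variable $U_T$ to $E$, and let $\mathcal M$ copy it into $Y$. We keep the same notation for the enlarged ensemble. Its $\Delta_1$ and $g_i$ are unchanged, and now
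$$
\delta_i=I(U_i;EB^n)-I(U_i;YQ).
$$
The output divergence increases by the conditional mutual information between $U_T$ and $B^n$ given the old $E$. This is at most $H(U_T)$, so the new divergence satisfies

$$
\Delta_2'\le\Delta_2+\frac{\log k}{\eta}\,\Delta_3. \tag{10}
$$

*Step 2: recovering individual signals.* Let $\mathcal R$ be the recovery channel in (3) for $\omega$ and $\mathcal M$. It does not depend on $i$. We have
$$
\delta_i=\sum_aP_i(a)\big[D(\omega_{i,a}\|\omega)-D(\mathcal M\omega_{i,a}\|\mathcal M\omega)\big].
$$
Applying (3), Jensen's inequality and a partial trace gives

$$
\sum_aP_i(a)\big\|(\mathcal R\mathcal M\omega_{i,a})_{B_i}-\rho_a\big\|_1\le2\sqrt{\delta_i}+g_i. \tag{11}
$$

*Step 3: replacing the memory by measurements.* Apply $\mathcal M$, keep a copy of $Y$, and apply $\mathcal R$. Measure each recovered $B_i$ with a fixed informationally complete POVM, obtaining $Z_i$. Put $J_i=(Y,Z_1,\dots,Z_{i-1})$ and $\mu_i=I(X;Z_i|J_i)$. Then

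$$
\sum_i\mu_i=I(X;Z^n|Y)\le I(X;Q|Y)\le\log\dim Q\le cn. \tag{12}
$$

Consider the recovered $B_i$ before it is measured. Let $\tau_{i,j}$ be its state given $J_i=j$, and let $\tau_{i,j,a}$ be its state given also $U_i=a$. Since $I(U_i;Z_i|J_i)\le\mu_i$, Pinsker's inequality and informational completeness give

$$
\mathbb E\|\tau_{i,J_i,U_i}-\tau_{i,J_i}\|_1\le K\sqrt{\mu_i}. \tag{13}
$$

The variable $J_i$ is the outcome of a POVM on $EB^n$. Let $\Phi_i$ perform this POVM and prepare $\tau_{i,J_i}$. Then
$$
\Phi_i(\omega_{i,a})=\mathbb E[\tau_{i,J_i}\mid U_i=a],\qquad
(\mathcal R\mathcal M\omega_{i,a})_{B_i}=\mathbb E[\tau_{i,J_i,a}\mid U_i=a].
$$
By (11)–(13), $\bar e\le\bar g+2\sqrt\eta+K\sqrt c$.

*Step 4: applying Theorem 1.* The function $\chi-D(\cdot\|\sigma)$ is continuous on the compact set $\mathcal S$ and vanishes only at the peripheral states. Hence
$$
\min_a\|\rho-\rho_a\|_1\le\frac{\varepsilon_0}{8}+K\big(\chi-D(\rho\|\sigma)\big)\qquad(\rho\in\mathcal S).
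$$
With (9), this gives $\bar g\le\varepsilon_0/8+Kc$. Therefore $\bar g+\bar e\le\varepsilon_0/2+K\sqrt c$, which is at most $\varepsilon_0$ for small $c$. Also $\Delta_1\le\sqrt n$. Theorem 1, (9) and (10) now give
$$
c_0r_n\le\Delta_2'\le\Big(1+\frac{\log k}{\eta}\Big)c\,r_n.
$$
This is false for small $c$. $\blacksquare$

### B. Memory Needed to Decode Good Codes

Put $\gamma_m=(m+1)^{-1/2}$ for types P and F, and $\gamma_m=(m+1)^{-1}$ for type Z.

**Theorem 3.** Let $\mathcal N$ have type P, F or Z. There is $c_1>0$, depending only on $\mathcal N$, with the following property. For every $m\ge0$ and $R>\chi-c_1\gamma_m$, there is $\beta>0$ such that, for all large $N$, every block code of length $N$ with $M\ge e^{NR}$ messages and an $m$-qubit receiver has average success probability at most $e^{-\beta N}$.

*Proof.* Take $c$ from Theorem 2 and put $n=\lceil(m+1)/c\rceil$. Then $\log\dim Q\le cn$, and $cr_n/n\ge c_1\gamma_m$ for a suitable $c_1$. Divide the transmission into $\lceil N/n\rceil$ windows, padding the last one with symbols that the receiver ignores.

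Let $\varphi^{(j)}_{x,y}$ be the subnormalized state of $Q$ after $j$ windows, for message $x$ and classical record $y$. For $0<s\le\frac12$, put
$$
\Omega^{(j)}=\sum_y\operatorname{Tr}\Big(\frac1M\sum_x\big(\varphi^{(j)}_{x,y}\big)^{1+s}\Big)^{1/(1+s)}.
$$
Initially the receiver is independent of the message, so $\Omega^{(0)}=1$.

Fix $j$ and a record $y$ of positive probability. Omitting the messages for which $y$ cannot occur, define
$$
t_x=\operatorname{Tr}\varphi^{(j)}_{x,y},\qquad
\varphi_x=\frac{\varphi^{(j)}_{x,y}}{t_x},\qquad
z=\frac1M\sum_xt_x^{1+s},\qquad
p(x)=\frac{t_x^{1+s}}{Mz}.
$$
The record $y$ contributes $z^{1/(1+s)}\Omega_s(p,\varphi)$ to $\Omega^{(j)}$.

Given $y$, the receiver acts on the next window by a channel from $QB^n$ to $YQ$, of input dimension $b=2^md^n$. Let $\varphi'_x$ be its output on $\varphi_x$ and the next $n$ signals of message $x$. The function $\Omega_s$ is additive over the values of a classical register. So the extensions of $y$ together contribute $z^{1/(1+s)}\Omega_s(p,\varphi')$ to $\Omega^{(j+1)}$.

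Apply Theorem 2 with prior $p$ and with $E$ the incoming memory. The two sides of Lemma 2 then give
$$
\frac{1+s}{s}\log\frac{\Omega_s(p,\varphi')}{\Omega_s(p,\varphi)}\le n\chi-cr_n+4(b+1)s.
$$
The bound is the same for every $y$, so it also holds for the ratio $\Omega^{(j+1)}/\Omega^{(j)}$.

At the end, operator monotonicity gives $\varphi_{x,y}\le(\sum_{x'}\varphi_{x',y}^{1+s})^{1/(1+s)}$. For any final POVM, the success probability $p_{\rm succ}$ is therefore at most $M^{-s/(1+s)}\Omega^{(\lceil N/n\rceil)}$. Hence
$$
\log p_{\rm succ}\le\frac{s}{1+s}\Big[\Big\lceil\frac Nn\Big\rceil\big(n\chi-cr_n+4(b+1)s\big)-NR\Big].
$$
Choose $s$ so small that $\chi-cr_n/n+4(b+1)s/n<R$. $\blacksquare$

**Corollary 1.** Let $m(\delta)$ be the least $m$ with $C_m\ge\chi-\delta$. For all small $\delta>0$,
$$
\begin{aligned}
c\,\delta^{-2}&\le m(\delta)\le K\delta^{-2}\log(1/\delta)&&\text{for types P and F},\\
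c\,\delta^{-1}&\le m(\delta)\le K\delta^{-1}\log(1/\delta)&&\text{for type Z}.
\end{aligned}
$$
The same bounds hold if any fixed error probability in $(0,1)$ is allowed.

*Proof.* The lower bounds follow from Theorem 3.

For the upper bounds, let the receiver store $n=\lfloor m/\log_2d\rfloor$ outputs at a time and decode an inner code on them. For an optimal ensemble, the logarithm of the sum in (4) is smooth in $s$, vanishes at zero, and has derivative $-\chi$ there. So it is at most $-s\chi+Ks^2$. With $s=\sqrt{(\log n)/n}$ and $n$ large, (4) gives a code with error at most $1/n$ and
$$
\log M\ge n\chi-K\sqrt{n\log n}.
$$
For type Z the sum equals $d^{-s}$ and $\chi=\log d$. There $s=\frac12$ permits $M=\lfloor d^n/n^2\rfloor$ with the same error.

By Fano's inequality, the resulting classical channel has capacity at least $(1-1/n)\log M-\log2$. A classical outer code achieves this capacity. Thus $\chi-C_m\le K\sqrt{(\log m)/m}$, and $\chi-C_m\le K(\log m)/m$ for type Z. $\blacksquare$

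**Remark 3.** Adding (8) over the complete windows, with $E$ the receiver's entire state, gives a finite-length bound. With $n$ as in Theorem 3, a block code with error $\epsilon$ satisfies
$$
(1-\epsilon)\log M-\log2\le N\chi-c\lfloor N/n\rfloor r_n.
$$
For types P and F, every block code with $\epsilon\le N^{-1/2}$ and $\log M\ge N\chi-O(\sqrt{N\log N})$ therefore needs $m=\Omega(N/\log N)$. Such codes exist by the proof of Corollary 1.

**Remark 4.** Place the outputs in order on a line, with a bounded number of ancilla qubits per site. A nearest-neighbor circuit of depth $L$, followed by single-site measurements, can be run from left to right with $O(L)$ qubits of memory. Such decoders therefore need depth $\Omega(\delta^{-2})$ to operate within $\delta$ of $\chi$ for types P and F.

**Remark 5.** If the states of an optimal ensemble commute, measuring in their common eigenbasis gives $C_0=\chi$. Among channels with linearly independent peripheral states of full rank, the memory needed is thus either zero or $\delta^{-2+o(1)}$.

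We have not closed the logarithmic gap in Corollary 1. Our converse also does not cover peripheral sets outside Definition 1, feedback, or entangled codewords over channels that are not cq.

## V. Appendix

For types P and F we perturb every signal by an amount $s$ of order $n^{-1/2}$. This changes the joint state only slightly in trace norm, but lowers the output divergence at a rate proportional to $n$. The divergence stays nonnegative, so its initial value must be at least of order $\sqrt n$. The constants $K$ below do not depend on $\varepsilon_0\le1$.

### A. Proof of Theorem 1 for Type P

Put $L=-\log\sigma$. The peripheral states are pure, so $\operatorname{Tr}\rho_aL=\chi$ for every $a$. Hence $\operatorname{Tr}\sigma L=\chi$. Since $\sigma\ne I/d$,
$$
V=\operatorname{Tr}\sigma L^2-\chi^2>0.
$$
Define the Hermitian operators $G_a=\mathrm i[\rho_a,L]$. Direct calculation gives

$$
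\frac{d}{ds}\Big|_{s=0}\operatorname{Tr}Le^{-\mathrm isG_a}\rho_ae^{\mathrm isG_a}=-\operatorname{Tr}G_a^2=-2(\operatorname{Tr}\rho_aL^2-\chi^2). \tag{14}
$$

Conjugate each signal $\rho_{X,i}$ by $e^{-\mathrm isG_{U_i}}$, keeping the labels $U_i$ fixed. Mark the resulting states by a superscript $s$, and put

$$
f(s)=D(\omega^s\|\omega_E\otimes\sigma^{\otimes n})=H(\omega_E)-H(\omega^s)+\sum_i\mathbb E\operatorname{Tr}L\rho^s_{X,i}. \tag{15}
$$

If $\Delta_2>\varepsilon_0^2n$, the conclusion holds for any $c_0\le\varepsilon_0^2$. So assume $\Delta_2\le\varepsilon_0^2n$. Since $\sum_iD(\omega_{B_i}\|\sigma)\le\Delta_2$, Pinsker's inequality gives
$$
\frac1n\sum_i\|\mathbb E\rho_{U_i}-\sigma\|_1\le\bar g+\sqrt{2\Delta_2/n}\le3\varepsilon_0.
$$
Replacing $\rho_a$ by the actual signal $\rho$, and evaluating at $s$ instead of zero, changes the derivative in (14) by at most $K(\|\rho-\rho_a\|_1+s)$. Therefore

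$$
\frac d{ds}\sum_i\mathbb E\operatorname{Tr}L\rho^s_{X,i}\le n(-2V+K\varepsilon_0+Ks). \tag{16}
$$

We now bound the derivative of the entropy. For any state $\rho$,
$$
F(\rho,e^{-\mathrm isG_a}\rho e^{\mathrm isG_a})\ge|\operatorname{Tr}\rho e^{-\mathrm isG_a}|\ge1-Ks^2.
$$
Fidelity is multiplicative, so the state given $X=x$ moves by at most $Ks\sqrt n$ in trace norm. By Lemma 3(i), $U_i$ can be guessed at $s=0$ with error at most $Ke_i$. The same measurement has error at most $K(e_i+s\sqrt n)$ at $s$. Fano's inequality gives

$$
H(U_i|EB^n)_s\le K(e_i+s\sqrt n)^{1/2}. \tag{17}
$$

The matrix $\omega^s$ is analytic in $s$, so its rank is constant on $[0,1]$ outside a finite set. Away from that set, $\frac d{ds}H(\omega^s)=-\operatorname{Tr}\dot\omega^s\log\omega^s$, where
$$
\dot\omega^s=-\mathrm i\sum_{i,a}\big[G_a^{(i)},P_i(a)\omega^s_{i,a}\big]
$$
and $G_a^{(i)}$ acts on $B_i$. Cyclicity of the trace, Lemma 1 and (17) give

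$$
\Big|\frac d{ds}H(\omega^s)\Big|\le K\sum_{i,a}\big\|[P_i(a)\omega^s_{i,a},\log\omega^s]\big\|_1\le Kn(\bar e+s\sqrt n)^{1/16}. \tag{18}
$$

For $0\le s\le\varepsilon_0/\sqrt n$, equations (15), (16) and (18) give $f'(s)\le n(-2V+K\varepsilon_0^{1/16})$ outside a finite set. Choose $\varepsilon_0$ so that this is at most $-nV$. Since $f$ is continuous and nonnegative,
$$
\Delta_2=f(0)\ge\varepsilon_0V\sqrt n.\qquad\blacksquare
$$

### B. Proof of Theorem 1 for Types F and Z

Let $\mathcal E_i$ discard $B_i$ and replace it by $\sigma$, and put $\xi=\omega_E\otimes\sigma^{\otimes n}$. For every state $\nu$ supported in $\operatorname{supp}\xi$,

$$
D(\nu\|\xi)-D(\mathcal E_i\nu\|\xi)=D(\nu\|\mathcal E_i\nu)\ge\tfrac12\|\nu-\mathcal E_i\nu\|_1^2. \tag{19}
$$

Put $\theta_{i,a}=\operatorname{Tr}_{B_i}\omega_{i,a}$. The state given $X$ is a product, so
$$
\sum_aP_i(a)\|\omega_{i,a}-\rho_a\otimes\theta_{i,a}\|_1\le g_i.
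$$
Lemma 3(ii) therefore gives $\|\omega-\mathcal E_i\omega\|_1\ge\varepsilon_1-e_i-2g_i$. With $\varepsilon_0\le\varepsilon_1/4$, we obtain

$$
\frac1n\sum_i\|\omega-\mathcal E_i\omega\|_1\ge\frac{\varepsilon_1}2. \tag{20}
$$

Equations (19) and (20) give $\Delta_2\ge\varepsilon_1^2/8$. This proves the theorem for type Z.

For type F, replace every signal $\rho$ by $\rho^s=(1-s)\rho+s\sigma$. Let $\omega^s$ be the new average state, and put $f(s)=D(\omega^s\|\xi)$. We claim that

$$
1-F(\rho,\rho^s)\le Ks^2+Ks\big(\chi-D(\rho\|\sigma)\big)\qquad(\rho\in\mathcal S). \tag{21}
$$

On a small open neighborhood of the peripheral states, the least eigenvalue of $\rho$ is bounded below. There
$$
1-F(\rho,\rho^s)\le D(\rho^s\|\rho)\le\operatorname{Tr}(\rho^s-\rho)^2\rho^{-1}\le Ks^2.
$$
Outside that neighborhood, $\chi-D(\rho\|\sigma)$ is bounded below and $1-F(\rho,\rho^s)\le s$. This proves (21).

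Let $0<t\le\frac12$ and $s\le t/\sqrt n$. Multiplicativity of fidelity, (21) and $\Delta_1\le\sqrt n$ give
$$
\|\omega^s-\omega\|_1\le K\sqrt{ns^2+s\Delta_1}\le K\sqrt t.
$$
Fix $t$ so that this is at most $\varepsilon_1/8$. By (20), for all such $s$,

$$
\frac1n\sum_i\|\omega^s-\mathcal E_i\omega^s\|_1\ge\frac{\varepsilon_1}4. \tag{22}
$$

For $0<s<1$ we have $\omega^s\ge s^n\xi$. Thus $\omega^s$ has the same support as $\xi$, and $f$ is differentiable. Moreover,
$$
\dot\omega^s=\frac1{1-s}\sum_i(\mathcal E_i\omega^s-\omega^s).
$$
By convexity, the derivative of $D(\cdot\|\xi)$ at $\omega^s$ in the direction $\mathcal E_i\omega^s-\omega^s$ is at most $D(\mathcal E_i\omega^s\|\xi)-D(\omega^s\|\xi)$. Equations (19) and (22) then give
$$
f'(s)\le-\frac12\sum_i\|\omega^s-\mathcal E_i\omega^s\|_1^2\le-\frac{n\varepsilon_1^2}{32}\qquad(0<s\le t/\sqrt n).
$$
Since $f$ is continuous and nonnegative, $\Delta_2=f(0)\ge t\varepsilon_1^2\sqrt n/32$. $\blacksquare$
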